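# A converse of the exceptional family theorem for generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The coercivity condition of Liu and He rules out exceptional families of elements. When the solution set is bounded, the absence of such families forces the topological degree to be one. This paper proves two converses without any monotonicity assumption. In both, the solution set is bounded and the feasible set is an unbounded closed convex set with nonempty interior, other than a cylinder. The first holds for every upper semicontinuous mapping with nonempty compact convex values: the degree is one if and only if the coercivity condition holds after a fixed strongly monotone linear problem in three variables is appended and the new variables are changed by a diffeomorphism. The second needs no new variables. It holds in dimension at least four for mappings that are single-valued, smooth and nonholonomic far from the origin, which is the generic case among smooth mappings. For these, the degree is one if and only if there is no exceptional family with respect to some smooth function replacing the squared norm. A gradient mapping shows that the second statement fails without nonholonomy.

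**Keywords** Generalized variational inequality · Exceptional family of elements · Topological degree · Coercivity condition · Convex integration

## 1 Introduction

Let $K$ be a closed convex subset of $\mathbb R^n$, and let $F:K\to2^{\mathbb R^n}$ be upper semicontinuous with nonempty compact convex values. The generalized variational inequality VI$(K,F)$ asks for $x\in K$ and $x^*\in F(x)$ with

$$\langle x^*,y-x\rangle\ge0\quad\text{for all }y\in K. \tag{1.1}$$

Equivalently, $0\in F(x)+N_K(x)$, where $N_K$ is the normal cone. Complementarity problems are the case in which $K$ is a cone.

On unbounded sets, solvability is usually derived from a coercivity condition or from the absence of an exceptional family of elements; see [9,12,17,19]. Liu and He [15] extended this method to set-valued mappings by means of the degree of Kien et al. [13]. For a problem with bounded solution set, their arguments give

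$$\text{coercivity}\ \Rightarrow\ \text{no exceptional family}\ \Rightarrow\ \text{degree one}\ \Rightarrow\ \text{solvability}. \tag{1.2}$$

Converse results are known under pseudomonotonicity or quasimonotonicity [2,5,9]. For general mappings, the weaker conditions in the literature, such as those of [14] in which a convex function replaces the norm, are only sufficient. The first two properties in (1.2) depend on the coordinates, while the degree does not. This raises the question of whether an exceptional family in a problem of degree one is a real obstruction or a consequence of how the problem is written.

We answer this question for feasible sets that have interior points and are not cylinders. Theorem 3.1 treats all mappings considered in [15] whose solution set is bounded. We append one fixed, decoupled, strongly monotone linear problem in three variables. The degree is then one if and only if a change of these three variables makes the coercivity condition of [15] hold. Theorem 3.2 shows that no variables need to be added when $n\ge4$ and the mapping is smooth and nonholonomic far from the origin. It is then enough to replace the squared norm by a function uniformly close to it. If moreover $K=\mathbb R^n$, a change of variables yields the classical coercivity condition. Example 3.1 shows that a real obstruction does exist for gradient mappings. Corollary 3.1 applies the construction to problems with a unique solution.

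The proofs use rapidly oscillating changes of variables. This device comes from Nash's twist [16] and Gromov's convex integration [8]; see [4] for a version in sub-Riemannian geometry. The closed loops in Lemma 2.4 follow the idea of Coron's return method [3]. Enlarging a problem in order to characterize index one has a precedent in game theory [7], where the added strategies depend on the game. Our auxiliary problem is the same for all $F$.

## 2 Preliminary results

Unless stated otherwise, $n\ge2$, $K$ has nonempty interior, and $F$ is upper semicontinuous with nonempty compact convex values. The solution set of VI$(K,F)$, which is closed, is denoted by $S$. The projection onto $K$ is $P_K$. We call $K$ a *cylinder* if it is the sum of a line and a compact set. Smooth means $C^\infty$.

We use the degree $d(F+N_K,\Omega,0)$ of [13]. It is defined for bounded open sets $\Omega$ with no solution on $\partial\Omega$. For continuous single-valued $F$ it is the Brouwer degree of $x-P_K(x-F(x))$, with $F$ extended continuously. It has the excision property, and it vanishes if $\Omega$ contains no solution. It is invariant under linear homotopies without solutions on $\partial\Omega$. It equals one for $F(x)=x-\hat x$ when $P_K(\hat x)\in\Omega$. If $S$ is bounded, $d(F)$ denotes its value on large balls.

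For $\hat x\in\mathbb R^n$ put $q(x)=\frac12\|x-\hat x\|^2$.

**Definition 2.1** A *gauge* is a smooth function $\phi$ on $\mathbb R^n$, tending to $+\infty$ at infinity, with the following property for some $\hat x$: the point $P_K(\hat x)$ is the only solution of VI$(K,\nabla\phi)$, and $\phi=q$ near this point. An *exceptional family with respect to $\phi$* is an unbounded set of points $x\in K$, each satisfying

$$0\in F(x)+\alpha\nabla\phi(x)+N_K(x)\quad\text{for some }\alpha>0. \tag{2.1}$$

For $\phi=q$, such a family exists exactly when there is an exceptional family with respect to $\hat x$ in the sense of [9,15]. We consider three coercivity conditions, the first two taken from [15]. Each requires that for every $x\in K$ of large norm there be $y\in K$ with $\inf_{x^*\in F(x)}\langle x^*,x-y\rangle\ge0$. They differ in the restriction on $y$:

- $(C_1)$ $y$ lies in a fixed bounded set;
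- $(C_2)$ $\|y-\hat x\|<\|x-\hat x\|$;
- $(C_\phi)$ $\langle\nabla\phi(x),y-x\rangle<0$.

Clearly $(C_1)$ implies $(C_2)$. Since $y$ may be moved towards $x$, the conditions $(C_2)$ and $(C_q)$ are equivalent. The first lemma is the argument of [15], written for a gauge.

**Lemma 2.1** *Condition $(C_\phi)$ excludes exceptional families with respect to the gauge $\phi$. If there is no such family and $S$ is bounded, then $d(F)=1$.*

*Proof* Pairing (2.1) with $y-x$ contradicts $(C_\phi)$. Under the second hypothesis, $tF+(1-t)\nabla\phi$ has no solution on a large sphere for $0\le t\le1$. Hence $d(F)=d(\nabla\phi)$, which is one by excision. □

For $x\in K$ let $I_K(x)=\{\tau(y-x):\tau>0,\ y\in\operatorname{int}K\}$. This convex cone is $\mathbb R^n$ at interior points and does not contain $0$ at boundary points. A continuous vector field $u$ on a subset of $K$ is *inward* if $u(x)\in I_K(x)\setminus\{0\}$ everywhere. It is a *descent field* for $F$ if, in addition, $\langle x^*,u(x)\rangle<0$ for all $x^*\in F(x)$. No solution lies in the domain of a descent field.

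**Lemma 2.2** (Descent fields)

(i) *If $T\supset S$ is closed, some smooth field on $\mathbb R^n\setminus T$ is a descent field for $F$ on $K\setminus T$.*

(ii) *Let $u$ be continuous on $K$, with $u(x)\in I_K(x)$ everywhere, and let it be a descent field for $F$ outside a compact set. Then $d(F)$ is the Brouwer degree of $-u$ on any bounded open subset of $\operatorname{int}K$ that contains the zeros of $u$.*

*Proof* (i) Let $x\in K\setminus S$. Separating the compact set $-F(x)$ from $N_K(x)$ gives a vector of the tangent cone whose product with every element of $F(x)$ is negative. The tangent cone is the closure of $I_K(x)$, so this vector can be taken in $I_K(x)$. The same vector works at nearby points of $K$. A partition of unity completes the proof.

(ii) On a large sphere, $u$ is a descent field for $tF-(1-t)u$ for all $t\in[0,1]$. Thus $d(F)=d(-u)$. The solutions of VI$(K,-u)$ are the zeros of $u$. They are interior points, and near them $x-P_K(x+u(x))=-u(x)$. □

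If $S$ is bounded, a field as in (ii) is obtained from a descent field $u$ by putting

$$\tilde u(x)=\kappa(x)u(x)+(1-\kappa(x))(x_0-x). \tag{2.2}$$

Here $x_0\in\operatorname{int}K$, and $\kappa:K\to[0,1]$ is continuous, vanishes near the compact set where $u$ is undefined, and equals one outside a larger compact set.

**Lemma 2.3** (Homotopy) *Let $K$ be unbounded and not a cylinder, let $S$ be bounded, and let $d(F)=1$. Fix $\hat x$ and put $\bar x=P_K(\hat x)$. There are a compact set $T$ with $S\cup\{\bar x\}\subset T\subset K$ and a homotopy $u_t$, $0\le t\le1$, of inward fields on $K\setminus T$ such that $u_0$ is a descent field for $F$ and $u_1$ is a descent field for $\nabla q$. Both $u_0$ and $u_1$ extend smoothly to $\mathbb R^n\setminus T$. If $S=\{\bar x\}$, one can take $T=\{\bar x\}$, and $K$ may then also be compact.*

*Proof* Put $T_0=S\cup\{\bar x\}$ and choose $u_0,u_1$ on $K\setminus T_0$ by Lemma 2.2(i). At boundary points the segment $[u_0(x),u_1(x)]$ misses $0$. Choose a continuous $\lambda:K\setminus T_0\to[0,1]$ that equals one on $\partial K\setminus T_0$ and vanishes wherever this segment contains $0$. Then $u'=\lambda u_0+(1-\lambda)u_1$ is linearly homotopic to $u_1$ through inward fields. It suffices to join $u_0$ to $u'$ by nowhere zero fields, keeping the values on $\partial K$ fixed.

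By [1], $K$ is homeomorphic to $\mathbb R^k\times[0,1]^{n-k}$ if its recession cone is a subspace of dimension $k$, and to a closed half-space otherwise. For unbounded $K$ our assumptions give $k\ge2$ in the first case. In the model space take a large $k$-ball times the cube, or a large half-ball. This gives a topological $n$-ball $D\subset K$ whose frontier $\Sigma$ in $K$ has these properties:

- $\Sigma$ is a compact connected orientable $(n-1)$-manifold with $\partial\Sigma=\Sigma\cap\partial K$;
- $T_0\subset D\setminus\Sigma$ and $\partial D=\Sigma\cup(D\cap\partial K)$;
- the closure of $K\setminus D$ is homeomorphic to $\Sigma\times[0,\infty)$, and its part in $\partial K$ corresponds to $\partial\Sigma\times[0,\infty)$.

Apply (2.2) to $u_0,u_1,u'$, with $\kappa=1$ outside $D\setminus\Sigma$. By Lemma 2.2(ii), $-\tilde u_0$ and $-\tilde u_1$ have degree one on $\operatorname{int}D$. So does $-\tilde u'$. The fields $\tilde u_0$ and $\tilde u'$ agree on $D\cap\partial K$. Hence the difference class of their restrictions to $\Sigma$, an element of $H^{n-1}(\Sigma,\partial\Sigma)\cong\mathbb Z$, is the difference of their degrees and vanishes. By the Hopf classification theorem [18, Sect. 8.1], $u_0|_\Sigma$ and $u'|_\Sigma$ are homotopic in $\mathbb R^n\setminus\{0\}$ relative to $\partial\Sigma$.

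The set $(\Sigma\times\{0\})\cup(\partial\Sigma\times[0,\infty))$ is a strong deformation retract of $\Sigma\times[0,\infty)$. This gives the required homotopy with $T=D$.

Now let $T_0=\{\bar x\}$. The set $D\setminus\{\bar x\}$ has $\partial D\setminus\{\bar x\}$ as a strong deformation retract. So $K\setminus\{\bar x\}$ has $\Sigma\cup(\partial K\setminus\{\bar x\})$ as one, and the homotopy exists on $K\setminus\{\bar x\}$. For compact $K$, use this last argument with $D=K$ and $\Sigma=\emptyset$. □

We now turn to changes of variables. For a diffeomorphism $h$ define

$$h^*F(x)=Dh(x)^TF(h(x)).$$

This is the rule by which gradients transform. If $h(K)=K$, normal cones transform in the same way, so $h$ maps the solutions of VI$(K,h^*F)$ onto those of VI$(K,F)$.

**Definition 2.2** Let $F$ be single-valued and smooth on an open set, and let $E$ be a subspace of $\mathbb R^n$. We call $F$ *nonholonomic along $E$* at $p$ if $P_EF(p)\ne0$ and the smooth vector fields with values in $E\cap F(x)^\perp$, together with their iterated Lie brackets, span $E$ at $p$. For $E=\mathbb R^n$ we simply say *nonholonomic*.

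*Remark 2.1* This is Hörmander's bracket condition. It depends only on $P_EF$, and it says that some bracket is not orthogonal to $F(p)$. In particular, a mapping that is nonholonomic along some $E$ is nonholonomic. The condition survives small changes of $p$ and $E$ and $C^\infty$-small changes of $F$. For fields $X,Y$ orthogonal to $F$ one has $\langle F,[X,Y]\rangle=\langle(DF-DF^T)Y,X\rangle$. Thus $F$ is nonholonomic wherever $F\ne0$ and $DF-DF^T$ has rank at least four. A gradient is never nonholonomic.

Let $V\subset U$ be open sets and let $F,F':U\to\mathbb R^n$ be continuous. We write *$F\rightsquigarrow F'$ in $V$* if, for every positive continuous function $\epsilon$ on $U$, there is a smooth diffeomorphism $h$ of $U$ with support in $V$ such that

$$\|h(x)-x\|<\epsilon(x),\qquad\|h^*F(x)-F'(x)\|<\epsilon(x)\qquad(x\in U).$$

Supports are closures in $U$. We use three properties of this relation.

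- It is transitive. Indeed $(h_1\circ h_2)^*=h_2^*h_1^*$, so one chooses $h_2$ first and then $h_1$ with a much smaller error.
- If for every $\epsilon$ we have $F\rightsquigarrow F'+Q$ for some $Q$ with $\|Q\|<\epsilon$, then $F\rightsquigarrow F'$.
- Modifications supported in a locally finite family of disjoint open sets can be made simultaneously.

To exploit the last property, fix a smooth proper $\rho:U\to[0,\infty)$. Fix also a smooth $\tau:\mathbb R\to[0,1]$ that equals $0$ near the even integers and $1$ near the odd ones. Put

$$V_k=V\cap\{|\rho-k|<1\}. \tag{2.3}$$

The sets with odd $k$ are disjoint, and so are those with even $k$. A mapping supported in $V$, when multiplied by $\tau\circ\rho$, becomes a sum of mappings with compact supports in the odd $V_k$. The factor $1-\tau\circ\rho$ does the same for the even $V_k$.

**Lemma 2.4** (Twisting) *Let $F:U\to\mathbb R^n$ and $a:U\to E^\perp$ be smooth, and let $F$ be nonholonomic along $E$ on $\operatorname{supp}a$. Then $F\rightsquigarrow F+a$ in every open set $V\supset\operatorname{supp}a$, by diffeomorphisms with $h(x)-x\in E$.*

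*Proof* Adding a mapping with values in $E^\perp$ does not change $P_EF$, so $a$ may be added in finitely many parts. By (2.3) we may assume that $a=\alpha e$, where $e\in E^\perp$ and $\alpha$ has compact support. We may also assume that $V$ is relatively compact in $U$, that $P_EF\ne0$ on $V$, and that $\epsilon$ is constant. Call a smooth field *horizontal* if it has compact support in $V$ and values in $E\cap F(x)^\perp$.

Fix $p\in\operatorname{supp}\alpha$. We claim that there are horizontal fields $X_1,\dots,X_k$ and arbitrarily small $s_1,\dots,s_k$ for which the composition of flows $\gamma=e^{s_1X_1}\circ\dots\circ e^{s_kX_k}$ makes $P_E\gamma^*F(p)$ nonparallel to $P_EF(p)$. Suppose not. Then for all horizontal $X,X_1,\dots,X_k$ and all small $s$,

$$\langle F(p),D\gamma(p)^{-1}X(\gamma(p))\rangle=0.$$

Applying $\partial_{s_1}\cdots\partial_{s_k}$ at $s=0$ shows that $[X_k,[\dots,[X_1,X]]](p)$ is orthogonal to $F(p)$. These brackets span all iterated brackets, so this contradicts nonholonomy.

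Run the flows one after another, starting with $X_k$, and then retrace them. This gives a loop of diffeomorphisms passing through $\gamma$. Nonparallelism persists near $p$, so finitely many such loops serve all of $\operatorname{supp}\alpha$. Concatenate them and reparametrize. We obtain a smooth $1$-periodic family $\gamma_\theta$ of diffeomorphisms, supported in one compact subset of $V$, such that:

1. $\gamma_\theta(x)-x\in E$, $\|\gamma_\theta(x)-x\|<\epsilon/2$ and $\|\gamma_\theta^*F-F\|<\epsilon/2$;
2. $\langle F(\gamma_\theta(x)),\partial_\theta\gamma_\theta(x)\rangle=0$ for all $x$ and $\theta$;
3. for each $x$ near $\operatorname{supp}\alpha$, the vectors $A_\theta(x)=P_E\gamma_\theta^*F(x)$ are nonzero and not all parallel.

Let $\Pi_\theta(x)$ be the orthogonal projection of $E$ onto $E\cap A_\theta(x)^\perp$. By property 3, $\int_0^1\Pi_\theta\,d\theta$ is positive definite on $E$. Define

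$$Z(x,\theta)=\alpha(x)\left[\frac{A_\theta}{\|A_\theta\|^2}-\Pi_\theta\Big(\int_0^1\Pi_s\,ds\Big)^{-1}\int_0^1\frac{A_s}{\|A_s\|^2}\,ds\right],$$

extended by zero. Then $Z$ takes values in $E$, has mean zero in $\theta$, and satisfies $\langle A_\theta,Z\rangle=\alpha$. In particular $Y(x,\theta)=\int_0^\theta Z(x,s)\,ds$ is periodic. For large $N$ put

$$h(x)=\gamma_\theta(y),\qquad\theta=N\langle e,x\rangle,\qquad y=x+N^{-1}Y(x,\theta).$$

This mapping preserves each translate of $E$. On such a translate $\theta$ is constant, and $h$ is the composition of $\gamma_\theta$ with a compactly supported $C^1$-small perturbation of the identity. Hence $h$ is a diffeomorphism of $U$. Its derivative is

$$Dh(x)=D\gamma_\theta(y)\big(I+N^{-1}D_xY+Ze^T\big)+N\,\partial_\theta\gamma_\theta(y)\,e^T.$$

By property 2, the last term contributes nothing to $h^*F$. Therefore, uniformly in $x$,

$$h^*F(x)=\gamma_\theta^*F(x)+\langle A_\theta(x),Z(x,\theta)\rangle e+O(N^{-1})=\gamma_\theta^*F(x)+\alpha(x)e+O(N^{-1}).$$

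Property 1 finishes the proof. □

The remaining two results of this section are not needed for Theorem 3.1.

**Lemma 2.5** (Slices) *Let $n\ge4$.*

(i) *If $F$ is nonholonomic at $p$, then $\mathbb R^n$ has a basis of vectors $e$ such that $F$ is nonholonomic along $e^\perp$ at $p$.*

(ii) *Fix $e\ne0$. For $F$ in a residual subset of $C^\infty(U,\mathbb R^n)$, with the Whitney topology, $F$ is nonholonomic along $e^\perp$ wherever $F(x)\notin\mathbb Re$. Consequently, a generic smooth mapping is nonholonomic wherever it is nonzero.*

*Proof* Here subscripts on $F$ denote components, and $e_1,\dots,e_n$ is the coordinate basis.

(i) Assume $F_n(p)\ne0$. For $v\in e_n^\perp$ put $X_v=v-(\langle F,v\rangle/F_n)e_n$. These fields span $F^\perp$ near $p$, and their brackets are multiples of $e_n$. Let $k\ge2$ be the least length of a bracket that does not vanish at $p$. The multilinear mapping

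$$\beta(v_1,\dots,v_{k-2};u,w)=[X_{v_1},\dots,[X_{v_{k-2}},[X_u,X_w]]](p)$$

is nonzero. It is symmetric in the $v_i$. Indeed, exchanging two adjacent ones adds a sum of terms $[B,B'](p)$, where $B$ and $B'$ are brackets of length between $2$ and $k-2$, and both vanish at $p$.

We claim that $\beta(v,\dots,v;v,w)\ne0$ for some $v,w$. This is clear for $k=2$. If it fails for $k\ge3$, differentiation in $v$ gives

$$(k-2)\beta(v,\dots,v,u;v,w)+\beta(v,\dots,v;u,w)=0.$$

Subtract the same identity with $u$ and $w$ exchanged. The Jacobi identity then yields $k\beta(v,\dots,v;u,w)=0$. By polarization $\beta=0$, a contradiction.

Since $n\ge4$, some $e\ne0$ is orthogonal to $v$, $w$ and $e_n$. The fields $X_v,X_w$ take values in $e^\perp$, so $F$ is nonholonomic along $e^\perp$ at $p$. The set of such $e$ is open, so it contains a basis.

(ii) Take orthonormal coordinates with $e$ parallel to $e_n$. Where $F\notin\mathbb Re$, one of the first $n-1$ components is nonzero. By symmetry it suffices to treat $F_3\ne0$. Put

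$$X=e_1-(F_1/F_3)e_3,\qquad Y=e_2-(F_2/F_3)e_3.$$

Then $(\operatorname{ad}X)^kY=c_ke_3$, where $c_k$ is a function of the $k$-jet of $F$. By induction, its derivative with respect to the jet coordinate $\partial_1^kF_2$ is $-1/F_3$. Hence $c_1=\dots=c_{n+1}=0$ defines a submanifold of codimension $n+1$ in the space of $(n+1)$-jets. By Thom's jet transversality theorem [11, Chap. 3], the jet of a generic $F$ avoids it. For the last assertion, use two independent vectors $e$. □

**Proposition 2.1** (Approximation) *Let $n\ge4$ and let $F$ be nonholonomic on $U$. Let $F_t:U\to\mathbb R^n\setminus\{0\}$, $0\le t\le1$, be a continuous homotopy with $F_0=F$, stationary outside a relatively closed set $C\subset U$. Then $F\rightsquigarrow F_1$ in every open set $V\supset C$.*

*Proof* First let $C$ be compact. After mollifying $F_t-F$ and enlarging $C$ slightly, we may assume that each $F_t$ is smooth. Choose a smooth $\chi$ with compact support in $V$, equal to one near $C$.

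*Step 1.* We show that $F\rightsquigarrow F+\chi Q$ for all $C^\infty$-small $Q$. By Lemma 2.5(i) and a partition of unity, $\chi Q$ is a finite sum of terms $\beta_ib_i'$ with the following properties. The vectors $b_i'$ are fixed. The function $\beta_i$ is supported in a fixed compact set on which $F$ is nonholonomic along $(b_i')^\perp$, and $\beta_i\to0$ in $C^\infty$ as $Q\to0$. For small $Q$, adding any partial sum to $F$ preserves these nonholonomy conditions. Apply Lemma 2.4 once for each term.

*Step 2.* We find vectors $b_j$ and smooth functions $\alpha_j$ supported in $C$, for $1\le j\le m$, such that the mappings $F^j=F+\sum_{i\le j}\alpha_ib_i$ satisfy

$$F^m=F_1,\qquad F^{j-1}(x)\notin\mathbb Rb_j\quad\text{on }\operatorname{supp}\alpha_j. \tag{2.4}$$

Take orthonormal bases $B_1,B_2$ such that no vector of one is parallel to a vector of the other. Take a smooth partition of unity $\lambda_1+\lambda_2=1$ on $\mathbb R^n\setminus\{0\}$ such that $\operatorname{supp}\lambda_i$ misses the lines spanned by the vectors of $B_i$. Then

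$$F_{t'}-F_t=\sum_{i=1}^2\sum_{b\in B_i}\lambda_i(F_t)\langle F_{t'}-F_t,b\rangle\,b.$$

On the support of the term containing $b$, the distance from $F_t(x)$ to $\mathbb Rb$ has a positive lower bound independent of $t$ and $t'$. All partial sums are uniformly small when $|t'-t|$ is small. A fine subdivision of $[0,1]$ therefore gives (2.4).

*Step 3.* By the Baire property, there are arbitrarily small $Q$ such that, for every $j$, the mapping $F^{j-1}+Q$ lies in the residual set of Lemma 2.5(ii) for $e=b_j$. For small $Q$, (2.4) shows that $F^{j-1}+\chi Q$ is nonholonomic along $b_j^\perp$ on $\operatorname{supp}\alpha_j$. Step 1 and Lemma 2.4 give

$$F\rightsquigarrow F+\chi Q\rightsquigarrow F^1+\chi Q\rightsquigarrow\dots\rightsquigarrow F_1+\chi Q.$$

Letting $Q\to0$ proves the compact case.

For general $C$ use (2.3). Put $\sigma=\tau\circ\rho$ and $F'(x)=F_{\sigma(x)}(x)$. The difference $F'-F$ is supported in compact subsets of the odd $V_k$. In each of them, mollify this difference and add a small generic smooth term, cut off outside a neighbourhood of its support. This gives an arbitrarily small continuous $Q'$, supported in compact subsets of the odd $V_k$, such that $F'+Q'$ is smooth and nonholonomic on $U$. Nonholonomy follows from Lemma 2.5(ii) where the cutoff is locally one, and from Remark 2.1 elsewhere.

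Apply the compact case to $F_{t\sigma}+tQ'$ in the odd $V_k$, and then to $F_{\sigma+t(1-\sigma)}+Q'$ in the even $V_k$. We obtain $F\rightsquigarrow F'+Q'\rightsquigarrow F_1+Q'$. Since $Q'$ is arbitrarily small, $F\rightsquigarrow F_1$. □

## 3 Main results

The auxiliary problem is the equation $G(z)=0$ on $\mathbb R^3$, where

$$G(z)=(z_1-z_2,\ z_1+z_2,\ z_3).$$

Since $\langle G(z),z\rangle=\|z\|^2$, this linear mapping is strongly monotone. Put

$$\tilde K=K\times\mathbb R^3,\qquad\tilde F(x,z)=F(x)\times\{G(z)\}.$$

The solution set of VI$(\tilde K,\tilde F)$ is $S\times\{0\}$. Call a smooth diffeomorphism of $\mathbb R^{n+3}$ *vertical* if it has the form $h(x,z)=(x,g(x,z))$. It preserves $\tilde K$ and leaves the original variables unchanged.

**Theorem 3.1** *Let $n\ge2$, and let $K$ be an unbounded closed convex set with nonempty interior which is not a cylinder. Let $F$ be upper semicontinuous with nonempty compact convex values, and let $S$ be bounded. Fix $\hat x\in\mathbb R^n$ and put $\hat p=(\hat x,0,0,1)$. The following are equivalent.*

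(a) *$d(F)=1$.*

(b) *For every positive continuous function $\epsilon$ on $\mathbb R^{n+3}$, there is a vertical diffeomorphism $h$ with $\|h(p)-p\|<\epsilon(p)$ such that $h^*\tilde F$ satisfies $(C_2)$ on $\tilde K$ with respect to $\hat p$.*

(c) *For some vertical diffeomorphism $h$, VI$(\tilde K,h^*\tilde F)$ has no exceptional family with respect to some point.*

*Proof* Lemma 2.1 shows that (b) implies (c).

Assume (c). The solution set of VI$(\tilde K,h^*\tilde F)$ is the compact set $h^{-1}(S\times\{0\})$, so $d(h^*\tilde F)=1$ by Lemma 2.1. Let $u$ be a field for $F$ as in Lemma 2.2(ii), and put $v(x,z)=(u(x),-z)$. Then $v$ is a descent field for $\tilde F$ outside a compact set. The field $Dh^{-1}(v\circ h)$, where $Dh^{-1}$ denotes the inverse matrix, has first component $u(x)$. It therefore satisfies the hypotheses of Lemma 2.2(ii) for $h^*\tilde F$. The degree of a vector field is invariant under diffeomorphisms, and $-v$ has the same degree as $-u$. Hence $d(F)=d(h^*\tilde F)=1$, which is (a).

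Assume (a). Take $T$ and $u_t$ from Lemma 2.3, and choose $R$ with $T\subset\{\|x\|<R\}$. We first construct a smooth mapping $a:\mathbb R^n\times\mathbb R\to\mathbb R^n$, with support in $\{t>0\}$, such that

$$\big\langle(1-t)(x^*+a(x,t))+t(x-\hat x),\,u_t(x)\big\rangle<0\quad\text{for all }x^*\in F(x) \tag{3.1}$$

on the closed set $M=\{(x,t):x\in K,\ \|x\|\ge R,\ 0\le t\le1\}$.

At a point of $M$ with $t=0$ or $t=1$, the value $a=0$ satisfies (3.1). If $0<t<1$, the value $-\mu u_t(x)$ does so for large $\mu$. By upper semicontinuity, each chosen value also works at nearby points of $M$. When $t>0$, take the neighbourhood inside $\{t>0\}$. Off $M$ use the value $0$. Condition (3.1) is convex in $a$, so a locally finite smooth partition of unity gives the required mapping.

Define

$$\Phi(x,z)=\big(F(x)+a(x,z_3)\big)\times\{G(z)\},\qquad H(p)=\operatorname{conv}\big(\Phi(p)\cup\{p-\hat p\}\big).$$

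The mapping $H$ is upper semicontinuous with nonempty compact convex values. Let $p=(x,z)$ solve VI$(\tilde K,H)$. For some $t\in[0,1]$,

$$0\in(1-t)\Phi(p)+t(p-\hat p)+N_K(x)\times\{0\}.$$

The last three components force $z=(0,0,t)$. The first $n$ then read

$$0\in(1-t)(F(x)+a(x,t))+t(x-\hat x)+N_K(x).$$

If $\|x\|\ge R$, pairing with $u_t(x)$ contradicts (3.1). So VI$(\tilde K,H)$ has a bounded solution set. By Lemma 2.2(i), $H$ has a descent field $w$ on $\tilde K\cap\{\|p\|\ge R'\}$ for some $R'$. By upper semicontinuity, we may decrease $\epsilon$ so that on this set

$$\max_{p^*\in\Phi(p)}\langle p^*,w(p)\rangle+\epsilon(p)\|w(p)\|<0,\qquad\langle p-\hat p,w(p)\rangle<0. \tag{3.2}$$

It remains to produce the term $a$ by a change of variables. Put $\hat G(x,z)=(0,G(z))$ and $E=\{0\}\times\mathbb R^3$. The fields $X=(z_3,0,-G_1)$ and $Y=(0,z_3,-G_2)$ are orthogonal to $G$, and $\langle G,[X,Y]\rangle=-2z_3^2$. Hence $\hat G$ is nonholonomic along $E$ on $\{z_3>0\}$. Lemma 2.4 gives a vertical diffeomorphism $h$ with

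$$\|h(p)-p\|<\epsilon(p),\qquad\big\|h^*\hat G(p)-(a(x,z_3),G(z))\big\|<\epsilon(p).$$

Because $h$ is vertical, $Dh^T(x^*,0)=(x^*,0)$, and so

$$h^*\tilde F(p)=F(x)\times\{0\}+h^*\hat G(p).$$

No smoothness of $F$ is needed here. Every element of $h^*\tilde F(p)$ is thus within $\epsilon(p)$ of $\Phi(p)$. By (3.2), for $\|p\|\ge R'$ the point $y=p+sw(p)$ with small $s>0$ fulfils $(C_2)$. □

*Remark 3.1* The restrictions on $K$ can be removed at small cost. If $K$ has empty interior, work in its affine hull. If $K$ is a cylinder or has dimension one, first pass to $K\times[0,\infty)$ and $F\times\{1\}$. The solution set becomes $S\times\{0\}$, and the degree is unchanged by the product formula. Four auxiliary variables therefore suffice for every unbounded closed convex set.

We now dispense with the auxiliary variables. The next lemma turns the homotopy of Lemma 2.3 into a single field that is a descent field both for $F$ and for a function close to $q$.

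**Lemma 3.1** *Let $n\ge4$, let $T$ and $u_t$ be as in Lemma 2.3, and put $O=\mathbb R^n\setminus T$. Assume that $F$ is single-valued on $K\cap O$, and smooth and nonholonomic on $U=O\cap\operatorname{int}K$. Let $A\subset W\subset O$, with $A$ closed in $O$ and $W$ open, and let $\epsilon$ be positive and continuous on $O$. Then there are a smooth function $\phi$ and a smooth field $w$ on $O$ such that:*

- *$|\phi-q|<\epsilon$ on $O$, and $\phi=q$ outside $W$;*
- *$w$ is a descent field for $\nabla\phi$ on $K\cap O$ and for $F$ on $K\cap A$.*

*Proof* Let $A'\subset W$ be a neighbourhood of $A$ that is closed in $O$. Put $\Gamma=A'\cap\partial K$.

*Step 1.* We construct a smooth $\psi$ on $O$, equal to $q$ outside $W$, such that $|\psi-q|<\epsilon$ and

$$\langle\nabla\psi,u_1\rangle<0\ \text{ on }K\cap O,\qquad\langle\nabla\psi,u_0\rangle<0\ \text{ on }\Gamma. \tag{3.3}$$

If $\Gamma$ is empty, take $\psi=q$. Otherwise take nonnegative smooth functions $\chi_i$, with compact supports in $W$ that are locally finite in $O$, such that $\sum\chi_i=1$ on $\Gamma$. Let $\mu$ be one minus the Minkowski functional of $K$ about an interior point. It is concave and Lipschitz, positive exactly on $\operatorname{int}K$, and zero exactly on $\partial K$. Mollification gives smooth concave functions $\mu_\delta$ with $|\mu_\delta-\mu|\le\delta$.

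Fix $i$. By compactness and inwardness, there are $s,c>0$ with $\mu(x+su_j(x))\ge2sc$ on $\partial K\cap\operatorname{supp}\chi_i$, for $j=0,1$. Concavity gives

$$s\langle\nabla\mu_\delta(x),u_j(x)\rangle\ge\mu_\delta(x+su_j(x))-\mu_\delta(x).$$

Hence, for small $\delta$, we have $\langle\nabla\mu_\delta,u_j\rangle\ge c$ at all points of $\operatorname{supp}\chi_i$ where $|\mu_\delta|\le2\delta$.

Choose $L$ with $Lc\ge1+|\langle\nabla q,u_0\rangle|$ on $\operatorname{supp}\chi_i$. Choose a smooth nonincreasing $\vartheta$ with $\vartheta'=-L$ on $[-\delta,\delta]$, $\vartheta'=0$ outside $[-2\delta,2\delta]$, and $|\vartheta|\le4L\delta$. Put $\eta_i=\vartheta\circ\mu_\delta$. On $\operatorname{supp}\chi_i$ we have $\langle\nabla\eta_i,u_j\rangle\le0$ for $j=0,1$, and at the points of $\partial K$ in this set

$$\langle\nabla\eta_i,u_0\rangle\le-1-|\langle\nabla q,u_0\rangle|.$$

Moreover $\sup|\eta_i|\to0$ as $\delta\to0$. Choose $\delta$ separately for each $i$, so small that the terms $\chi_i\eta_i$ and $\eta_i\nabla\chi_i$ have sufficiently small sums. Then $\psi=q+\sum\chi_i\eta_i$ has the stated properties.

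*Step 2.* At points of $\Gamma$, none of the segments $[u_0(x),u_t(x)]$ contains $0$. This property and the second inequality in (3.3) persist in a neighbourhood of $\Gamma$ in $K$. Choose a smooth $\lambda:O\to[0,1]$ that equals one on an open set $\Lambda\supset\Gamma$ and vanishes on the part of $K$ outside that neighbourhood. Put

$$v_t=\lambda u_0+(1-\lambda)u_t,\qquad v=v_1.$$

The fields $v_t$ are nowhere zero on $K\cap O$, and $v_0=u_0$. They all equal $u_0$ on $\Lambda\cap K$. The field $v$ is smooth on $O$ and is a descent field for $\nabla\psi$ on $K\cap O$.

*Step 3.* On $U$ define nowhere zero mappings

$$H_s=(1-s)F-su_0\quad(0\le s\le1),\qquad H_s=-v_{s-1}\quad(1\le s\le2).$$

The set $(K\cap A')\setminus\Lambda$ is closed in $O$ and lies in $U\cap W$. Choose a continuous $\sigma:O\to[0,1]$ equal to one on this set, with support in an open set $V$ whose closure in $O$ lies in $U\cap W$. Put $F_t(x)=H_{2t\sigma(x)}(x)$.

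We have $\langle F_1,v\rangle<0$ on $A'\cap U$. Off $\Lambda$ this holds because $F_1=-v$. On $\Lambda$ it holds because $v=u_0$ and every $H_s$ has negative product with $u_0$.

By Proposition 2.1 there is a diffeomorphism $h$ of $U$, supported in $V$, such that $\langle h^*F,v\rangle<0$ on $A'\cap U$. Extend it by the identity to $O$. It is the identity near $\partial K\cap O$. Taking it close enough to the identity, we also have $h^{-1}(A)\subset A'$ and $|\psi\circ h^{-1}-q|<\epsilon$. Define

$$\phi=\psi\circ h^{-1},\qquad w(h(x))=Dh(x)v(x).$$

Then $\langle\nabla\phi,w\rangle\circ h=\langle\nabla\psi,v\rangle$ and $\langle F,w\rangle\circ h=\langle h^*F,v\rangle$. On $\partial K\cap O$ we have $w=v$, and on $\Gamma$ we have $w=u_0$. All assertions follow. □

**Theorem 3.2** *Let $K$, $F$ and $\hat x$ be as in Theorem 3.1, with $n\ge4$. Assume that, outside a bounded set, $F$ is single-valued on $K$, and smooth and nonholonomic on $\operatorname{int}K$. The following are equivalent.*

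(a) *$d(F)=1$.*

(b) *For every positive continuous function $\epsilon$ on $\mathbb R^n$, there is a gauge $\phi$ with $|\phi-q|<\epsilon$ for which $(C_\phi)$ holds.*

(c) *VI$(K,F)$ has no exceptional family with respect to some gauge.*

*If $K=\mathbb R^n$, they are also equivalent to:*

(d) *$h^*F$ satisfies $(C_1)$ for some diffeomorphism $h$ of $\mathbb R^n$.*

*Proof* Lemma 2.1 gives (b) $\Rightarrow$ (c) $\Rightarrow$ (a).

Assume (a). Take $T$ and $u_t$ from Lemma 2.3, enlarging $T$ so that the regularity assumptions on $F$ hold outside it. Choose $R$ with $T\subset\{\|x\|<R\}$, and assume $\epsilon\le1$. Apply Lemma 3.1 with $W=\{\|x\|>R\}$ and $A=\{\|x\|\ge R+1\}$. Extend $\phi$ by $q$ on $T$.

The problem VI$(K,\nabla\phi)$ has no solution outside $T$, because $w$ is a descent field there. Near $T$ we have $\phi=q$, so its only solution is $P_K(\hat x)$. Thus $\phi$ is a gauge. For $x\in K\cap A$, the point $y=x+sw(x)$ with small $s>0$ fulfils $(C_\phi)$. This proves (b).

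Now let $K=\mathbb R^n$ and assume (a). Outside $T$, join $F$ linearly to $-u_0$, follow $-u_t$, and join $-u_1$ linearly to $x-\hat x$. This homotopy is nowhere zero. Multiply its parameter by a cutoff that vanishes for $\|x\|\le R+1$ and equals one for $\|x\|\ge R+2$. Proposition 2.1 gives a diffeomorphism $h$, equal to the identity for $\|x\|\le R$, such that

$$\|h^*F(x)-(x-\hat x)\|<1\qquad(\|x\|\ge R+2).$$

Hence $(C_1)$ holds with $y=\hat x$. Conversely, (d) gives $d(h^*F)=1$ by Lemma 2.1. Also $d(h^*F)=d(F)$, by Lemma 2.2(ii) and the invariance of the degree of vector fields. □

The following example shows why nonintegrability enters both theorems.

*Example 3.1* Let $K=\mathbb R^n$ and $F=\nabla f$, where

$$f(x)=\tfrac12(-x_1^2-x_2^2+x_3^2+\dots+x_n^2).$$

Then $S=\{0\}$ and $d(F)=1$. Let $\phi$ be any gauge. Since $f$ has no local minimum, a minimizer $x_c$ of $f$ on $\{\phi\le c\}$ satisfies $\phi(x_c)=c$. For large $c$, the Lagrange multiplier rule gives (2.1). So there is an exceptional family with respect to every gauge.

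The same argument applies to $f\circ h$ for any diffeomorphism $h$. It also applies after appending any unconstrained gradient problem with bounded solution set. Thus nonholonomy cannot be dropped from Theorem 3.2, and $G$ cannot be replaced in Theorem 3.1 by a symmetric linear mapping or by a mapping of one variable.

*Remark 3.2* We do not know whether two auxiliary variables suffice in Theorem 3.1, or whether Theorem 3.2 holds for $n=3$. The diffeomorphisms and gauges above oscillate rapidly, and no convexity of the gauges is claimed. The theorems determine the range of the exceptional family method; they do not give a procedure for computing the degree.

**Corollary 3.1** *Let $n\ge4$, and let $K$ have nonempty interior and not be a cylinder. Let $F$ be single-valued and continuous on $K$, with a unique solution $\hat x$, and smooth and nonholonomic on $\operatorname{int}K\setminus\{\hat x\}$. Assume $d(F)=1$, which is automatic if $K$ is compact. For every $\kappa>1$ there is a smooth vector field $w$ on $\mathbb R^n$ with $\langle F,w\rangle<0$ on $K\setminus\{\hat x\}$ and the following property. Every trajectory of $\dot x=w(x)$ starting in $K$ stays in $K$, converges to $\hat x$, and satisfies $\|x(t)-\hat x\|\le\kappa\|x(0)-\hat x\|$ for $t\ge0$.*

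*Proof* Apply Lemmas 2.3 and 3.1 with $T=\{\hat x\}$, $A=W=O$ and $\epsilon=\delta q$, where $0<\delta<1$ and $(1+\delta)/(1-\delta)\le\kappa^2$. Multiply $w$ by a positive smooth function on $O$ that decays fast enough at $\hat x$, so that it extends smoothly by $w(\hat x)=0$. The field is inward on $K\setminus\{\hat x\}$, so $K$ is forward invariant. The function $\phi$, with $\phi(\hat x)=0$, lies between $(1-\delta)q$ and $(1+\delta)q$. It strictly decreases along nonconstant trajectories in $K$. Lyapunov's theorem gives the conclusion. □

*Remark 3.3* When $K$ is a simplex and $-F$ is a payoff mapping, $\langle F,w\rangle<0$ says that the dynamics moves towards higher current payoffs. Index one is a known necessary condition for asymptotic stability under such dynamics [6]. Corollary 3.1 is a global sufficiency statement for a unique solution. The field $w$ depends on all of $F$, so there is no conflict with the impossibility theorem for uncoupled dynamics in [10].

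## References

1. Bessaga, C., Klee, V.: Two topological properties of topological linear spaces. Israel J. Math. **2**, 211–220 (1964)
2. Bianchi, M., Hadjisavvas, N., Schaible, S.: Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities. J. Optim. Theory Appl. **122**, 1–17 (2004)
3. Coron, J.-M.: Global asymptotic stabilization for controllable systems without drift. Math. Control Signals Syst. **5**, 295–312 (1992)
4. D'Ambra, G.: Nash $C^1$-embedding theorem for Carnot–Carathéodory metrics. Differ. Geom. Appl. **5**, 105–119 (1995)
5. Daniilidis, A., Hadjisavvas, N.: Coercivity conditions and variational inequalities. Math. Program. **86**, 433–438 (1999)
6. Demichelis, S., Ritzberger, K.: From evolutionary to strategic stability. J. Econ. Theory **113**, 51–75 (2003)
7. Govindan, S., Laraki, R., Pahl, L.: On sustainable equilibria. J. Econ. Theory **213**, 105736 (2023)
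8. Gromov, M.: Partial Differential Relations. Springer, Berlin (1986)
9. Han, J., Huang, Z.H., Fang, S.C.: Solvability of variational inequality problems. J. Optim. Theory Appl. **122**, 501–520 (2004)
10. Hart, S., Mas-Colell, A.: Uncoupled dynamics do not lead to Nash equilibrium. Am. Econ. Rev. **93**, 1830–1836 (2003)
11. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
12. Isac, G., Bulavski, V., Kalashnikov, V.: Exceptional families, topological degree and complementarity problems. J. Glob. Optim. **10**, 207–225 (1997)
13. Kien, B.T., Wong, M.-M., Wong, N.C., Yao, J.C.: Degree theory for generalized variational inequalities and applications. Eur. J. Oper. Res. **192**, 730–736 (2009)
14. Konnov, I.V., Dyabilkin, D.A.: Nonmonotone equilibrium problems: coercivity conditions and weak regularization. J. Glob. Optim. **49**, 575–587 (2011)
15. Liu, Z., He, Y.: Exceptional family of elements for generalized variational inequalities. J. Glob. Optim. **48**, 465–471 (2010)
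16. Nash, J.: $C^1$ isometric imbeddings. Ann. Math. **60**, 383–396 (1954)
17. Smith, T.E.: A solution condition for complementarity problems: with an application to spatial price equilibrium. Appl. Math. Comput. **15**, 61–69 (1984)
18. Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
19. Zhao, Y.B., Han, J.: Exceptional family of elements for a variational inequality problem and its applications. J. Glob. Optim. **14**, 313–330 (1999)
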